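\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{plain}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{lem}[defn]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[defn]{Remark}
\numberwithin{equation}{section}
\newcommand\me{\mathrm{e}}
\newcommand\mR{\mathbb{R}}
\newcommand\mE{\mathbb{E}}
\newcommand\mP{\mathbb{P}}
\newcommand\mF{\mathcal{F}}
\newcommand\TV{\mathrm{TV}}
\begin{document}

\title{\textbf{A Moment-Dependent Sparsity Limit for Simultaneous Inference on VAR Models with Independent Non-Gaussian Innovations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De-biased estimators give simultaneous confidence intervals of width $O(\sqrt{(\log p)/n})$ for the transition matrix of a $p$-dimensional vector autoregression, provided that the matrix is sparse enough. We determine how sparse it must be when the innovation coordinates are independent, symmetric and uniformly non-Gaussian, with bounded moments of order $q\in[2,3]$. The matrix has $s$-sparse rows, its powers decay geometrically in the spectral and column-sum norms, $p\ge\max(n,s^4)$, and $s(\log p)/n$ is below a small constant. In this setting, such intervals exist if and only if $s=O\{(n/\log p)^{(q-1)/2}\}$. If also $\log p\le n^{1/3}$, a given off-diagonal entry can be estimated at rate $n^{-1/2}$ if and only if $s=O\{n^{(q-1)/2}(\log p)^{-q/2}\}$. Thus two moments leave the square-root barrier of Gaussian regression in place, and three are needed to reach linear sparsity. The lower bound for simultaneous intervals holds even when all innovations have one known law, which depends on $n$ and $p$. It comes from an example in which rare shocks to many undetectable confounders imitate the non-Gaussian effect of one coefficient. The matching intervals are conservative and use a pilot estimator found by exhaustive search.
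\end{abstract}

\section{Introduction}
Vector autoregressive (VAR) models are often fitted to more series than there are time points. Sparsity then makes estimation possible; see \citet{BM} for Gaussian data, and \citet{LZb} and \citet{WT} for data with finitely many moments. Confidence intervals are usually obtained by removing the bias of a penalized estimator. This technique was developed for linear regression by \citet{ZZ}, \citet{vdG} and \citet{JM}. It has been applied to VAR models by, among others, \citet{KPT}, and studied under weak tail assumptions by \citet{VO}. \citet{LZa} combined a robust de-biased estimator with a multiplier bootstrap to treat all transition coefficients at once, for symmetric innovations with bounded variances. Their conditions require the pilot estimator to have a very small $\ell_1$ error, which limits the number of nonzero coefficients. We ask how far any method can relax this limit.

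For Gaussian data the answer is known. In a regression with $s$ nonzero coefficients and unknown design covariance, intervals of length $n^{-1/2}$ require $s\lesssim\sqrt n/\log p$ \citep{CG}, and the same barrier appears for precision matrices \citep{Ren}. Independent non-Gaussian noise changes the picture. With Gaussian covariates and bounded treatment noise that has skewness or excess kurtosis, \citet{MSZ} reach $s=o(n^{2/3}/\log p)$. \citet{JMS} obtain insensitivity of any order to errors in the nuisance functions, given a nonzero cumulant of the next order and control of correspondingly high moments. Their lower bounds concern Gaussian and binary treatments. We know of no earlier lower bound of this kind for independent non-Gaussian noise.

In this paper we consider the stationary model
\begin{equation}\label{var}
X_t=AX_{t-1}+\varepsilon_t\in\mR^p,
\end{equation}
observed at $t=0,\dots,n$, where each row of $A$ has at most $s$ nonzero entries. The coordinates of $\varepsilon_t$ are independent, symmetric and separated from the normal laws, with bounded moments of order $q\in[2,3]$. Write
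$$\lambda=\sqrt{(\log p)/n}.$$
Suppose that the powers of $A$ decay geometrically in the spectral and column-sum norms, that $p\ge n\vee s^4$, and that $s\lambda^2$ is small. We prove that simultaneous intervals of width $O(\lambda)$ exist if and only if
\begin{equation}\label{threshold}
s\lesssim(n/\log p)^{(q-1)/2}.
\end{equation}
No logarithmic factor is lost in either direction. The exponent rises from $1/2$ at $q=2$, the moment assumption of \citet{LZa}, to $1$ at $q=3$.

Our main contribution is the necessity of \eqref{threshold}. A coefficient that is a small multiple of $\lambda$ cannot be located among $p$ candidates. The moment condition allows an innovation to be of order $1/\lambda$ with probability of order $\lambda^q$. Hence $s$ such coefficients transmit shocks of order one at a total rate $s\lambda^q$, and we use these shocks to mask another coefficient of nearly that size. There are three difficulties. (i) Matching covariances, which suffices for Gaussian data, leaves the coefficient identifiable, so cumulants of all orders must be controlled. (ii) The innovation law is known and cannot be adjusted between hypotheses. (iii) The confounders are observed, and their large shocks must not reveal which of them are active.

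Section \ref{main} states the lower bound, the estimator and the resulting thresholds. Section \ref{est} collects the estimation results behind the upper bound, and Section \ref{cum} gives the tools behind the lower bound. All proofs are in the appendix.

We end with notation. For vectors, $|\cdot|_2$ and $|\cdot|_\infty$ are the Euclidean and maximum norms. For matrices, $\|A\|_2$ is the spectral norm, $\|A\|_1=\max_j\sum_k|A_{kj}|$ and $\|A\|_{\max}=\max_{k,j}|A_{kj}|$. The $k$-th row of $A$ is $A_k^\top$. Total variation distance is $\TV$, and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The positive constants $c,C$ may change from line to line. They are absolute in the lower bound, and depend only on the constants of the model class in the upper bound. All statements are for sufficiently large $n$.

\section{Main Results}\label{main}
\subsection{Vector autoregressive model}
Fix $q\in[2,3]$, $K\ge1$, $\rho\in(0,1)$ and $\kappa>0$.

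\medskip\noindent\textbf{Assumptions}
\begin{itemize}
\item[(B1)] Each row of $A$ has at most $s$ nonzero entries, and $\|A^i\|_1\vee\|A^i\|_2\le K\rho^i$ for all $i\ge0$.
\item[(B2)] The vectors $\varepsilon_t$ are i.i.d. Their coordinates are independent and symmetric, with $\mE|\varepsilon_{tj}|^q\le K$.
\item[(B3)] The law of each $\varepsilon_{tj}$ has L\'evy distance at least $\kappa$ from every centered normal law, including the point mass at zero.
\item[(B4)] $s\ge1$, $p\ge n\vee s^4$ and $s\lambda^2\le c_0$, for a sufficiently small $c_0=c_0(q,K,\rho,\kappa)\le1$.
\end{itemize}
Let $\mathcal P_q(s)$ be the class of stationary models \eqref{var} satisfying (B1)--(B3). Every fixed non-normal law satisfies (B3) for some $\kappa$, and no particular cumulant has to be nonzero.

\subsection{Lower bound}
The lower bound uses only the following laws and matrices.
\begin{defn}\label{law}
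Let $F_0$ be the law of $G+J$, and for $0<\mu\le1/2$ let $F_\mu$ be the law of $G+J+J'/\mu$. Here $G,J,J'$ are independent and $G\sim N(0,1)$. The variable $J$ is the difference of two independent Poisson$(1/2)$ variables, and $J'$ is the difference of two independent Poisson$(\mu^q/2)$ variables. Let $\mathcal A(s)$ be the set of matrices with $s$-sparse rows, $\|A\|_1\vee\|A\|_2\le1/2$ and $A^3=0$.
\end{defn}
We have $\mE|J'|^q\le\mE J'^4\le4\mu^q$ and $\TV(F_\mu,F_0)\le\mu^q$. The centered normal laws form a weakly closed set that does not contain $F_0$. So there are absolute constants $K_0,\kappa_0$ such that, for small $\mu$, these laws and matrices satisfy (B1)--(B3) whenever $K\ge K_0$, $\kappa\le\kappa_0$ and $\rho\ge1/2$. Put
$$g(x)=1+\frac{x}{\log^2(\me+x)}.$$

\begin{thm}\label{lower}
Let $2\le q\le3$, $s\ge1$, $p\ge n\vee s^4$ and $s\lambda^2\le1$. There are absolute constants $c,c_1>0$ such that the following hold with $\mu=c_1\lambda$ and independent $\varepsilon_{tj}$. The infima are over all estimators, which may use the innovation laws.
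\begin{itemize}
\item[(i)] If every $\varepsilon_{tj}$ has law $F_\mu$, then
$$\inf_{\widehat A}\sup_{A\in\mathcal A(s)}\mP\Big(\|\widehat A-A\|_{\max}\ge c\lambda\,g(s\lambda^{q-1})\Big)\ge1-\exp(-p^{1/20}).$$
\item[(ii)] If $\log p\le n^{1/3}$, $\varepsilon_{t1}\sim F_0$ and $\varepsilon_{tj}\sim F_\mu$ for $j\ge2$, then
$$\inf_{\widehat a}\sup_{A\in\mathcal A(s)}\mP\Big(|\widehat a-A_{21}|\ge cn^{-1/2}g(\sqrt n\,s\lambda^q)\Big)\ge\frac13.$$
If moreover $n\lambda^q\le1$, the same holds with $\varepsilon_{t1}\sim F_\mu$.
\end{itemize}
\end{thm}

\begin{rem}
These innovations meet the symmetry and variance assumptions of \citet{LZa}, and their spectral decay index is at most $3$ on $\mathcal A(s)$. The obstruction is therefore not caused by persistence of the series. When the bootstrap variances are bounded, the intervals of \citet{LZa} have width $O(\lambda)$. By part (i), if $s\lambda^{q-1}\to\infty$, all intervals of that width have worst-case simultaneous coverage tending to zero, whatever the loss, weight function or pilot estimator.
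\end{rem}

The construction also applies to independent observations.
\begin{cor}\label{reg}
Let $q,s,p,\mu$ be as in Theorem \ref{lower}, with $\log p\le n^{1/3}$. Observe $n$ independent copies of $(\xi,T,Y)$, where
$$T=\gamma_1^\top\xi+\eta,\qquad Y=\beta T+\gamma_2^\top\xi+\eta',$$
and $\xi\sim F_\mu^{\otimes p}$, $\eta\sim F_0$, $\eta'\sim F_0$ are independent. The bound of Theorem \ref{lower}(ii) holds for estimating $\beta$, over $|\beta|\le1$ and $s$-sparse $\gamma_1,\gamma_2$ in the Euclidean unit ball.
\end{cor}
Here the treatment noise is known and has light tails and excess kurtosis. Even so, the exponent $2/3$ of \citet{MSZ} cannot be reached if the covariates are only assumed to have $q<7/3$ bounded moments.

\subsection{De-biased estimator}\label{proc}
If a pilot error is spread over many coordinates, its effect on the residuals is nearly Gaussian. A Gaussian term adds a quadratic to a log characteristic function, so it can be removed by comparing two frequencies. This idea goes back to the errors-in-variables literature \citep{Rei} and is used in noisy independent component analysis \citep{GVX}. We apply it repeatedly, since each correction spreads the remaining error more evenly.

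For a characteristic function $\phi$ and $u,v>0$, set
\begin{equation}\label{MD}
\mathcal M(u,v)=\min\Big\{\phi(u),\ \phi(v),\ \Big|\frac{\phi'(u)\phi(v)}u-\frac{\phi'(v)\phi(u)}v\Big|\Big\},\qquad
\mathcal D(u,v)=\frac{\phi'(u)}{u\phi(u)}-\frac{\phi'(v)}{v\phi(v)}.
\end{equation}
Let $\mathcal U$ be the finite set of pairs in Lemma \ref{freq}, let $h$ be the constant in Lemma \ref{step}, and let $\theta=K^{-1/2}$. A \emph{block} of length $N$ based at $t_0$ is the set of times $t_0+2,\dots,t_0+N+1$. The next block is based at $t_0+N+1$.

Given a matrix $B$, a block and a pair $(k,j)$, form the residuals $R_t=X_t-BX_{t-1}$ and put
$$\widehat\Phi(u,y)=\frac1N\sum_t\cos(uR_{t-1,j}+yR_{tk}),\qquad \widehat Q(u)=\frac1{2u\theta}\log\frac{\widehat\Phi(u,\theta)}{\widehat\Phi(u,-\theta)}.$$
Define $\widehat{\mathcal M}$ and $\widehat{\mathcal D}$ by substituting $\widehat\Phi(u,0)$ for $\phi(u)$ and $\{\widehat\Phi(u+h,0)-\widehat\Phi(u,0)\}/h$ for $\phi'(u)$ in \eqref{MD}. Let $(u,v)$ maximize $\widehat{\mathcal M}$ over $\mathcal U$. The correction is
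\begin{equation}\label{corr}
\widehat\Delta_{kj}=\frac{\widehat Q(u)-\widehat Q(v)}{\widehat{\mathcal D}(u,v)},
\end{equation}
or zero if this is undefined. It uses $\widehat\Phi$ only on a fixed finite set $\mathcal G$ of arguments.

Write $r=\sqrt s\,\lambda$ and $N_i=\lfloor2^{-i}n/4\rfloor$. Put $\pi_n=(s\lambda^2)^{1/(3-q)}$ if $q<3$, and $\pi_n=0$ if $q=3$. The procedure has three steps.
\begin{enumerate}
\item Compute the pilot $\widetilde A$ of Lemma \ref{pilot} from the block of length $N_0$ based at $0$. With $C_1$ from that lemma, let $\mathcal B=\{B:\max_k|B_k-\widetilde A_k|_2\le C_1r\}$.
\item Start from $B=\widetilde A$ and let $I=1+\lceil\log_2\sqrt s\,\rceil$. For $i=I,I-1,\dots,1$, compute $\widehat\Delta$ on the next block, of length $N_i$, and replace $B$ by a point of $\mathcal B$ nearest to $B+\widehat\Delta$ in $\|\cdot\|_{\max}$. Call the result $\check A$.
\item To refine one entry $(k,j)$, start from $B=\check A$ and let $I'=\lceil\log_8\sqrt n\,\rceil$. For $i=I',\dots,1$, compute $\widehat\Delta_{kj}$ on the next block, of length $N_i$. Replace $B_{kj}$ by the projection of $B_{kj}+\widehat\Delta_{kj}$ on the interval $\check A_{kj}\pm C_2(\lambda+\pi_n)$, with $C_2$ as below. Call the result $\check a$.
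\end{enumerate}
The last time used is at most $3n/4+O(\log n)\le n$.

\begin{thm}\label{upper}
Assume (B4). Uniformly over $\mathcal P_q(s)$, the following hold.
\begin{itemize}
\item[(i)] For some constant $C_2$, $\|\check A-A\|_{\max}\le C_2(\lambda+\pi_n)$ with probability at least $1-C/p$.
\item[(ii)] If $\log p\le n^{1/3}$ and $1\le x\le\sqrt n$, then $|\check a-A_{kj}|\le C(\sqrt{x/n}+s\lambda^q+\pi_n)$ with probability at least $1-C\me^{-x}-C/p$.
\end{itemize}
\end{thm}

\subsection{Simultaneous inference}
Together, the two theorems give the main result.
\begin{thm}\label{iff}
Fix $q\in[2,3]$, $K\ge K_0$, $\kappa\le\kappa_0$, $\rho\in[1/2,1)$ and $\alpha\in(0,1)$. Let $p=p_n$ and $s=s_n$ satisfy (B4).
\begin{itemize}
\item[(i)] There exist a constant $C$ and data-dependent intervals $\mathcal I_{kj}$ with
$$\liminf_{n\to\infty}\ \inf_{\mathcal P_q(s)}\mP\big(A_{kj}\in\mathcal I_{kj}\text{ and }|\mathcal I_{kj}|\le C\lambda\text{ for all }k,j\big)\ge1-\alpha$$
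if and only if $s=O\{(n/\log p)^{(q-1)/2}\}$.
\item[(ii)] Suppose $\log p\le n^{1/3}$. Some estimator of $A_{21}$ has error $O_{\mP}(n^{-1/2})$ uniformly over $\mathcal P_q(s)$ if and only if $s=O\{n^{(q-1)/2}(\log p)^{-q/2}\}$.
\end{itemize}
\end{thm}

\begin{rem}
The thresholds are exact, but we do not determine the rate above them. Let $S=s\lambda^{q-1}\ge1$ and $q<3$. Our bounds on the maximum error are of orders $\lambda S/\log^2(\me+S)$ and $\lambda S^{1/(3-q)}$. They agree up to the logarithm at $q=2$, and differ by a power of $S$ for $2<q<3$. The estimator serves to show that the lower bound is sharp at the threshold. It does not use the innovation laws, but it needs $s$ and the class constants. Its pilot is an exhaustive search, and its intervals are conservative rather than asymptotically exact.
\end{rem}

\section{Estimation}\label{est}
Throughout this section we assume (B1)--(B4). The first lemma adapts the Bernstein inequality of \citet[Theorem 2.2]{LZb}, and its martingale proof, to functions of projections with bounded Euclidean norm.

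\begin{lem}\label{conc}
Let $Z_t=(X_t^\top,X_{t-1}^\top,X_{t-2}^\top)^\top$ and $f(z)=f_0(v_1^\top z,v_2^\top z)$. Here $f_0$ is a fixed bounded Lipschitz function, and $|v_1|_2,|v_2|_2$ are bounded by a constant. Let $\widehat f$ be the average of $f(Z_t)$ over a block of length $N$ based at $t_0$, and let $\bar f$ be the integral of $f$ under the stationary law of $Z_t$. Let $1\le x\le N$.
\begin{itemize}
\item[(i)] If $v_1,v_2$ are deterministic, then $|\widehat f-\bar f|\le C\sqrt{x/N}$ with probability at least $1-2\me^{-x}$.
\item[(ii)] If they are functions of $(X_t)_{t\le t_0}$, then $|\widehat f-\bar f|\le C\sqrt{x/N}+C(\log p)/N$ with probability at least $1-2\me^{-x}-Cp^{-5}$.
\end{itemize}
\end{lem}

The next lemma provides frequencies at which non-normality is visible.
\begin{lem}\label{freq}
There are a finite set $\mathcal U\subset(0,\infty)^2$ and $c_*>0$, depending only on $K$ and $\kappa$, such that every coordinate law allowed by (B2) and (B3) has $\mE|\varepsilon_{tj}|\ge c_*$ and $\max_{\mathcal U}\mathcal M\ge c_*$.
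\end{lem}

\begin{lem}[Pilot estimator]\label{pilot}
There are a constant $C_1$ and an estimator $\widetilde A$, computed from the first block and satisfying $\max_k|\widetilde A_k|_2\le K$, such that $\max_k|\widetilde A_k-A_k|_2\le C_1r$ with probability at least $1-2/p$.
\end{lem}

The order $q$ enters the upper bound only through the following deterministic statement.
\begin{lem}[One correction]\label{step}
There is $h=h(K,\kappa)>0$ with the following property. Fix a constant $C'$. Suppose that $\Delta=A-B$ satisfies $\max_k|\Delta_k|_2\le C'r$ and $\|\Delta\|_{\max}\le\delta$. Let $\Phi$ be the stationary mean of $\widehat\Phi$ with $B$ held fixed, and suppose $\max_{\mathcal G}|\widehat\Phi-\Phi|\le\omega$. If $r$ and $\omega$ are below a small constant, then
$$|\widehat\Delta_{kj}-\Delta_{kj}|\le\tfrac18|\Delta_{kj}|+C(\omega+r^2\delta^{q-2}).$$
The small constant and $C$ may depend on $C'$.
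\end{lem}

\section{Cumulant Matching}\label{cum}
Lower bounds by moment matching and polynomial duality are due to \citet{LNS}, and \citet{CL} compare Gaussian mixtures through Hermite expansions. We use a version for cumulants, which add over independent confounders. Let $\varphi$ be the density of $N(0,I_2/2)$.

\begin{lem}\label{hell}
Let each of $P_0,P_1$ be the convolution of a centered normal law on $\mR^2$ with covariance at least $I_2/2$ and a compound Poisson law with bounded jumps. Let $\delta_{ab}$ be the difference between their joint cumulants of order $(a,b)$. Then
$$H^2(P_0,P_1)\le\frac14\sum_{a+b\ge1}\frac{2^{a+b}\delta_{ab}^2}{a!\,b!}.$$
\end{lem}

Take $0<\beta,\mu\le1/2$, points $(x_i,y_i)\in[-1,1]^2$ for $1\le i\le d$, and a sign $\sigma$. Define
$$f_i(\xi,\zeta)=\mu\big(x_i\xi,\ \sigma y_i\xi+4\sigma(y_i-\beta x_i)\zeta\big).$$
Let $P_\sigma$ be the law of
\begin{equation}\label{pair}
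(T,Y)=(\eta,\ \sigma\beta\eta+\eta')+\sum_{i=1}^df_i(\xi_i,\zeta_i),
\end{equation}
where all variables on the right are independent, $\eta\sim F_0$, and the others have law $F_\mu$. The terms in $\zeta_i$ arise when the pair is embedded in a VAR(1) model. The main result of this section is that a suitable choice of points conceals the sign.

\begin{thm}\label{match}
Let $m\ge1$ be an integer with $3m^2\beta\mu^{2-q}\le1$. There are $d\le3m^2\beta\mu^{-q}$ points such that
$$H(P_+,P_-)\le C(m^2\mu^2+\beta\me^{-m}).$$
With $d=0$ and any $\beta\le1/2$, we have $H(P_+,P_-)\le C\beta$.
\end{thm}

In \eqref{pair} the confounders are latent, whereas in a VAR they are observed. As in \citet{Ren} and \citet{CG}, we place them at random positions. The next lemma is a form of the soft covering lemma \citep{Wy,Cu}, with a bound that tolerates the rare shocks.

\begin{lem}\label{hide}
Let $f$ be one of the maps $f_i$. Let $V_{tl}\sim F_\mu^{\otimes2}$ and $G_t\sim\varphi$, for $1\le t\le N$ and $0\le l\le M$, and let $\ell$ be uniform on $\{1,\dots,M\}$, all independent. Put $V=(V_{tl})_{t\le N,\,1\le l\le M}$. Then the laws of
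$$\big(V,\ (f(V_{t\ell})+G_t)_{t\le N}\big)\qquad\text{and}\qquad\big(V,\ (f(V_{t0})+G_t)_{t\le N}\big)$$
are within $\frac12M^{-1/2}\exp(CN\mu^2)$ in total variation.
\end{lem}

To prove Theorem \ref{lower}, we embed \eqref{pair} in a VAR and use Lemma \ref{hide} to make the confounders latent one at a time. Theorem \ref{match} then bounds the information about $\sigma$. For the maximum norm, we use so many independent copies of this system that at least one sign is guessed wrongly.

\appendix
\section{Proofs of Results in Section \ref{main}}
\begin{proof}[Proof of Theorem \ref{lower}]
\emph{Step 1: embedding.} Let $M=\lfloor p^{2/3}/2\rfloor$, $0<\beta\le c_1$ and $d\le s-1$. Take points $(x_i,y_i)$, a sign $\sigma$ and indices $\ell_1,\dots,\ell_d\in\{1,\dots,M\}$. Consider the system with coordinates $T_t$, $Y_t$, $\xi_{t,il}$ and $W_{t,il}$, for $i\le d$ and $l\le M$, given by
\begin{align*}
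W_{t,il}&=\tfrac14\xi_{t-1,il}+\zeta_{t,il},\\
T_t&=\mu\sum_ix_i\xi_{t-1,i\ell_i}+\eta_t,\\
Y_t&=\sigma\beta T_{t-1}+4\sigma\mu\sum_i(y_i-\beta x_i)W_{t-1,i\ell_i}+\eta_t'.
\end{align*}
Its innovations are $\eta_t,\eta'_t,\xi_{t,il},\zeta_{t,il}$, and its dimension is $2dM+2\le2sM\le p^{11/12}$. The transition matrix has $s$-sparse rows and cube zero. Its absolute column sums are at most $\max(1/4+\mu,6\mu,\beta)$, and its spectral norm is at most $1/4+\beta+7\mu\sqrt d\le1/4+8c_1$. For small $c_1$, any direct sum of at most $p^{1/12}$ such matrices, padded with zeros, therefore lies in $\mathcal A(s)$.

\emph{Step 2: hiding the indices.} Draw the $\ell_i$ independently and uniformly, and let $\bar P_\sigma$ be the resulting law of the system at times $0,\dots,n$. Put $V_{t,il}=(\xi_{t-1,il},\zeta_{t,il})$. Substitution gives
\begin{equation}\label{embed}
(T_t,Y_{t+1})=(\eta_t,\ \sigma\beta\eta_t+\eta'_{t+1})+\sum_if_i(V_{t,i\ell_i}).
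\end{equation}
The observations are a fixed function of the records $((V_{t,il})_{i,l},T_t,Y_{t+1})$, $-1\le t\le n+1$. Different records involve disjoint sets of innovations. The normal component of the first term in \eqref{embed} has covariance at least $I_2/2$, so this term is distributed as $G_t\sim\varphi$ plus an independent remainder.

For $i=1,\dots,d$ in turn, replace the sequence $V_{t,i\ell_i}$ in \eqref{embed} by an unobserved independent copy. At stage $i$, all other ingredients of the records are independent of $((V_{t,il})_{t,l},\ell_i,(G_t)_t)$. By Lemma \ref{hide} and data processing, the law of the records changes by at most $\frac12M^{-1/2}\me^{Cn\mu^2}$ in total variation.

After $d$ stages, the pairs $(T_t,Y_{t+1})$ are i.i.d. and independent of the observed $V_{t,il}$, whose law does not involve $\sigma$. Call their common law $P'_\sigma$. It equals $P_\sigma$ if $\eta_t\sim F_0$, and $\TV(P'_\sigma,P_\sigma)\le\mu^q$ if $\eta_t\sim F_\mu$. Since $d\le p^{1/4}$ and $n\mu^2=c_1^2\log p$, for small $c_1$ we obtain
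\begin{equation}\label{tv}
\TV(\bar P_+,\bar P_-)\le\TV\big((P_+')^{\otimes(n+3)},(P_-')^{\otimes(n+3)}\big)+Cp^{-1/12+1/50}.
\end{equation}

\emph{Step 3: part (i).} Let $S=s\lambda^{q-1}$ and $m=\lceil\log(\me+S)\rceil$, and set
$$\beta=\max\Big\{\mu,\ \frac{(s-1)\mu^q}{3m^2}\Big\}.$$
Then $\beta\le c_1$, and $\beta\ge c\lambda g(S)$ once $c_1$ is fixed. If $\beta=\mu$, take $d=0$. Otherwise take the points of Theorem \ref{match}, which applies because $s\mu^2\le1$, and which gives $d\le s-1$. In this case $\beta\me^{-m}\le\mu$, and $m^2\mu\le C$ because $S\le1/\lambda\le1/\mu$. In both cases $H(P_+,P_-)\le C\mu$. Since $H^2\le2\TV$ and $\mu^q\le\mu^2$, also $H(P'_+,P'_-)\le C\mu$, with $C$ independent of $c_1$.

Le Cam's inequality gives, for small $c_1$,
$$1-\TV\big((P_+')^{\otimes(n+3)},(P_-')^{\otimes(n+3)}\big)\ge\tfrac12\big(1-\tfrac12H^2(P'_+,P'_-)\big)^{2(n+3)}\ge\tfrac12p^{-1/50}.$$
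By \eqref{tv}, $1-\TV(\bar P_+,\bar P_-)\ge p^{-1/50}/4$. Now take $L=\lfloor p^{1/12}\rfloor$ copies of the system, with independent uniform signs and indices. The posterior law of the signs is a product. Hence any rule recovers all of them with probability at most
$$\big(\tfrac12+\tfrac12\TV(\bar P_+,\bar P_-)\big)^L\le(1-p^{-1/50}/8)^L\le\exp(-p^{1/20}).$$
An estimator with $\|\widehat A-A\|_{\max}<\beta$ recovers all the signs, which proves (i).

\emph{Step 4: part (ii).} Use one copy, with $T$ and $Y$ as coordinates $1$ and $2$, so that $A_{21}=\sigma\beta$. Let $S=\sqrt n\,s\lambda^q\le\sqrt n$, $m=\lceil\log(\me+S)\rceil$ and
$$\beta=\max\Big\{c_1n^{-1/2},\ \frac{(s-1)\mu^q}{3m^2}\Big\}\ge cn^{-1/2}g(S).$$
Take $d=0$ if the first term attains the maximum, and the points of Theorem \ref{match} otherwise. We have $\beta\me^{-m}\le c_1n^{-1/2}$ and $m^2\mu^2\le Cc_1^2n^{-2/3}\log^2n$. Thus $H(P_+,P_-)\le Cc_1n^{-1/2}$. The first term on the right of \eqref{tv} is at most $\sqrt{n+3}\,H(P_+,P_-)\le Cc_1$. If $\eta_t\sim F_\mu$ and $n\lambda^q\le1$, it increases by at most $2(n+3)\mu^q\le Cc_1$. For small $c_1$ we get $\TV(\bar P_+,\bar P_-)\le1/3$, so every rule for $\sigma$ errs with probability at least $1/3$.
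\end{proof}

\begin{proof}[Proof of Corollary \ref{reg}]
Index $dM$ of the covariates by $(i,l)$. Give covariate $(i,\ell_i)$ the coefficient $\mu x_i$ in $\gamma_1$ and $\sigma\mu(y_i-\beta x_i)$ in $\gamma_2$, and let the treatment effect be $\sigma\beta$. This gives \eqref{embed} with $\zeta=0$ and $\eta'\sim F_0$. These changes affect neither the cumulants \eqref{kab}, nor the lower bound on the normal covariance, nor the bound on $|f|_2$ in the proof of Lemma \ref{hide}. Steps 2 and 4 above therefore apply.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Every matrix $B$ used by the procedure has rows of bounded Euclidean norm, and depends only on data up to the base of the current block. So Lemma \ref{conc}(ii) applies to each value of $\widehat\Phi$. We work on the event of Lemma \ref{pilot}. On it, $A\in\mathcal B$, and every $B\in\mathcal B$ has row errors at most $2C_1r$.

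(i) Since $2^I\le4\sqrt s$, (B4) gives $5\log p\le N_i$ for $i\le I$. Take $x=5\log p$ and a union bound over $(k,j)$, $\mathcal G$ and the rounds. With probability at least $1-C/p$, Lemma \ref{step} applies to all entries in every round $i$, with $\omega=C2^{i/2}\lambda\le Cr$.

Let $\delta_i$ be the maximum error before round $i$, and $\delta_{i-1}$ the error after it. Projection on $\mathcal B$ at most doubles the distance to $A$. Hence
$$\delta_{i-1}\le\tfrac14\delta_i+C2^{i/2}\lambda+Cr^2\delta_i^{q-2}\le\tfrac12\delta_i+C(2^{i/2}\lambda+\pi_n).$$
The second inequality is immediate for $q=2$, is Young's inequality for $2<q<3$, and follows from $r^2\le c_0$ for $q=3$. Since $\delta_I\le C_1\sqrt s\,\lambda$ and $2^I\ge\sqrt s$,
$$\delta_0\le2^{-I}\delta_I+C\sum_{i\ge1}2^{-i}(2^{i/2}\lambda+\pi_n)\le C_2(\lambda+\pi_n).$$

(ii) Put $\delta_*=C_2(\lambda+\pi_n)\le Cr$ and work also on the event in (i). Throughout the third step, the maximum error is at most $2\delta_*$ and the row errors are at most $Cr$. Projection does not increase the error, because the interval contains $A_{kj}$. For $i\le I'$ we have $N_i\ge cn^{5/6}$, so $(\log p)/N_i\le N_i^{-1/2}$. Apply Lemma \ref{conc}(ii) with $x+i$ in round $i$. Outside an event of probability $C\me^{-x}+C/p$, Lemma \ref{step} applies in every round with $\omega=C\sqrt{2^i(x+i)/n}=o(1)$. Therefore
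$$|\check a-A_{kj}|\le8^{-I'}\delta_*+C\sum_{i\ge1}8^{-i}\Big(\sqrt{2^i(x+i)/n}+r^2\delta_*^{q-2}\Big)\le C\big(\sqrt{x/n}+r^2\delta_*^{q-2}\big).$$
Finally $r^2\delta_*^{q-2}\le C(s\lambda^q+\pi_n)$, since $r^2=\pi_n^{3-q}$ for $q<3$ and $\pi_n=0$ for $q=3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
Let $S=s\lambda^{q-1}$, so that $\pi_n=\lambda S^{1/(3-q)}$ for $q<3$. If $S=O(1)$, the intervals $\check A_{kj}\pm C_2(\lambda+\pi_n)$ satisfy (i). Otherwise $g(S)\to\infty$ along a subsequence. Applying Theorem \ref{lower}(i) to the midpoints shows that, for any intervals and any $C$, the infimum in (i) tends to zero along it.

If $\sqrt n\,s\lambda^q=O(1)$, then $S\to0$, so eventually $\pi_n\le\lambda S=s\lambda^q$. Theorem \ref{upper}(ii) then gives the rate $n^{-1/2}$. Otherwise Theorem \ref{lower}(ii) excludes this rate along a subsequence.
\end{proof}

\section{Proofs of Results in Section \ref{est}}
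\begin{proof}[Proof of Lemma \ref{conc}]
(i) By stationarity it suffices to treat $S=\sum_{t=1}^Nf(Z_t)$. For $a=1,2$, write $v_a^\top Z_t=\sum_{i\ge0}w_{ai}^\top\varepsilon_{t-i}$, where $|w_{ai}|_2\le C\rho^i$ by (B1). Let $\mF_j$ be generated by $(\varepsilon_t)_{t\le j}$, and let $D_j=\mE[S|\mF_j]-\mE[S|\mF_{j-1}]$. Then $S-\mE S=\sum_{j\le N}D_j$. With $\varepsilon_j'$ an independent copy of $\varepsilon_j$ and $i_j=0\vee(1-j)$,
$$|D_j|\le C\sum_{i\ge i_j}\mE\Big[\min\Big\{1,\sum_a|w_{ai}^\top(\varepsilon_j-\varepsilon'_j)|\Big\}\,\Big|\,\varepsilon_j\Big].$$
The right side is independent of $\mF_{j-1}$. For an integer $k\ge2$, its $i$-th term has $L^k$ norm at most $(C\rho^{2i})^{1/k}$, because $\mathrm{Cov}(\varepsilon_j)\preceq KI_p$. Minkowski's inequality yields
$$\mE[|D_j|^k\,|\,\mF_{j-1}]\le(Ck)^k\rho^{2i_j}\le(C\me)^kk!\,\rho^{2i_j}.$$
Hence $\mE[\me^{yD_j}|\mF_{j-1}]\le\exp(Cy^2\rho^{2i_j})$ for $|y|\le c$. Since $\sum_{j\le N}\rho^{2i_j}\le CN$, iteration and Fatou's lemma give $\mE\me^{y(S-\mE S)}\le\me^{CNy^2}$. Markov's inequality with $y=\pm c\sqrt{x/N}$ proves (i).

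(ii) Let $X'$ be the stationary process obtained by replacing $(\varepsilon_t)_{t\le t_0}$ with an independent copy. It is independent of $v_1,v_2$, so (i) applies to it conditionally. For $t\ge t_0$ we have $X_t-X_t'=A^{t-t_0}(X_{t_0}-X'_{t_0})$. Since $\mE|X_{t_0}|_2^2\le Cp$, we have $|X_{t_0}-X'_{t_0}|_2\le p^3$ with probability at least $1-Cp^{-5}$. On this event, the two block sums differ by at most $C\sum_{i\ge0}\min(1,\rho^ip^3)\le C\log p$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{freq}]
The symmetric laws with variance at most $K$ that satisfy (B3) form a weakly compact set, which contains every allowed law. By uniform integrability, the first absolute moment, $\phi(u)$ and $\phi'(u)$ are continuous on this set. It excludes the point mass at zero, which gives the first claim.

Fix a law in the set, and let $u_0\in(0,\infty]$ be the first positive zero of $\phi$. If $\mathcal M(u,v)=0$ for all $u,v\in(0,u_0)$, then $\phi'(u)/\{u\phi(u)\}$ is constant there. So $\phi(u)=\me^{-au^2}$ on $(0,u_0)$ for some $a\ge0$. This forces $u_0=\infty$ and contradicts (B3). Thus some pair has $\mathcal M(u,v)>0$, and $\mathcal M(u,v)$ stays bounded away from zero in a neighborhood of the law. A finite subcover gives $\mathcal U$ and $c_*$.
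\end{proof}

\begin{proof}[Proof of Lemma \ref{pilot}]
Let $\mathcal N$ be an $r$-net of the set of $s$-sparse vectors with Euclidean norm at most $K$. As $r\ge p^{-1/2}$, we can take $|\mathcal N|\le(3Kp/r)^s\le p^{2s}$. Let $\mathcal V$ consist of the normalized differences of distinct points of $\mathcal N$. Let $\psi$ be truncation at $\pm(1+\sqrt{2K})$. Then $\psi_k(x)=\mE\psi(\varepsilon_{tk}+x)$ is odd, nondecreasing and $1$-Lipschitz. By Chebyshev's inequality, its slope on $[-1,1]$ is at least $1/2$.

Let $\widehat S_k(a,v)$ be the average of $\psi(X_{tk}-a^\top X_{t-1})\psi(v^\top X_{t-1})$ over the first block. Define $\widetilde A_k$ as a minimizer over $a\in\mathcal N$ of $\max_{v\in\mathcal V}|\widehat S_k(a,v)|$. The mean
$$S_k(a,v)=\mE\big[\psi_k((A_k-a)^\top X_0)\,\psi(v^\top X_0)\big]$$
is $C$-Lipschitz in $a$ and vanishes at $a=A_k$. There are at most $p^{7s}$ triples $(k,a,v)$. By Lemma \ref{conc}(i) with $x=8s\log p$, we have $|\widehat S_k-S_k|\le Cr$ for all of them, with probability at least $1-2/p$.

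On this event, comparison with a point $a^\circ\in\mathcal N$ within $r$ of $A_k$ gives $\max_v|S_k(\widetilde A_k,v)|\le Cr$. Suppose $\delta=|a^\circ-\widetilde A_k|_2>0$, and take $v=(a^\circ-\widetilde A_k)/\delta$ and $Z=v^\top X_0$. The Lipschitz property gives $\mE[\psi_k(\delta Z)\psi(Z)]\le Cr$. By symmetry and the inequalities of Jensen and Khintchine,
$$\mE|Z|\ge\mE|v^\top\varepsilon_0|\ge c\,\mE\Big(\sum_lv_l^2\varepsilon_{0l}^2\Big)^{1/2}\ge c\,c_*.$$
Also $\mE Z^2\le C$, so the Paley--Zygmund inequality gives $\mP(|Z|\ge c)\ge c$. Since $\psi_k(\delta Z)\psi(Z)\ge0$, it follows that $c\min(\delta,1)\le Cr$. For small $c_0$ this means $\delta\le Cr$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{step}]
Let $\phi_j$ be the characteristic function of $\varepsilon_{tj}$, so that $|\phi_j''|\le K$. Put $U=\Delta_j^\top X_{t-2}$ and $V=\Delta_k^\top AX_{t-2}$. Then
$$R_{t-1,j}=\varepsilon_{t-1,j}+U,\qquad R_{tk}=\Big(\varepsilon_{tk}+\sum_{l\ne j}\Delta_{kl}\varepsilon_{t-1,l}\Big)+\Delta_{kj}\varepsilon_{t-1,j}+V.$$
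By independence and symmetry,
\begin{equation}\label{factor}
\Phi(u,y)=\chi_0(y)\,\phi_j(u+y\Delta_{kj})\,\chi(u,y),\qquad\chi(u,y)=\mE\cos(uU+yV),
\end{equation}
where $\chi_0$ is the characteristic function of the term in parentheses. It is even, and $\chi_0(\theta)\ge1-(1+|\Delta_k|_2^2)/2\ge1/4$.

The variable $uU+yV$ is a linear combination of independent innovations. Its coefficient sequence $z$ consists of the vectors $u\Delta_j^\top A^i+y\Delta_k^\top A^{i+1}$, $i\ge0$. For $(u,y)\in\mathcal G$, the two norm bounds in (B1) give $|z|_2\le Cr$ and $|z|_\infty\le C\delta$. Since $|\cos x-1+x^2/2|\le|x|^q$, we have $\log\phi_l(x)=-x^2\mE\varepsilon_{tl}^2/2+O(|x|^q)$ for small $x$, uniformly in $l$. Summing over the entries of $z$ gives
\begin{equation}\label{quad}
\log\chi(u,y)=-\tfrac12\mathrm{Var}(uU+yV)+O(r^2\delta^{q-2}).
\end{equation}

We also have $|\chi-1|\le Cr^2$ on $\mathcal G$. By \eqref{factor}, the substitutes for $\phi_j$ and $\phi_j'$ have errors at most $\omega+Cr^2$ and $Kh+2(\omega+Cr^2)/h$. Choose first $h$ small, and then $r$ and $\omega$. By Lemma \ref{freq}, the selected pair then satisfies $\mathcal M(u,v)\ge c_*/2$. Hence $|\mathcal D(u,v)|\ge c_*/2$, and we can ensure $|\mathcal D/\widehat{\mathcal D}-1|\le1/16$. At the selected frequencies, $\Phi(\cdot,\pm\theta)\ge c$. So \eqref{factor} and \eqref{quad} give
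$$\widehat Q(u)=\Delta_{kj}\frac{\phi_j'(u)}{u\phi_j(u)}-\mathrm{Cov}(U,V)+O(\Delta_{kj}^2+r^2\delta^{q-2}+\omega),$$
and likewise at $v$. The covariance cancels in \eqref{corr}. Since $|\Delta_{kj}|\le C'r$, the term in $\Delta_{kj}^2$ contributes at most $|\Delta_{kj}|/16$ for small $r$.
\end{proof}

\section{Proofs of Results in Section \ref{cum}}
\begin{proof}[Proof of Lemma \ref{hell}]
Let $\Lambda_0,\Lambda_1$ be the log characteristic functions, which are entire. For $0\le t\le1$, the function $(1-t)\Lambda_0+t\Lambda_1$ corresponds to a law of the same type. Its density is therefore $p_t=\varphi*\Gamma_t$ for some probability measure $\Gamma_t$. Define
$$w=\sum_{a+b\ge1}\frac{\delta_{ab}}{a!\,b!}(-\partial_1)^a(-\partial_2)^b\varphi.$$
By the orthogonality of Hermite polynomials, $\int w^2/\varphi=\sum2^{a+b}\delta_{ab}^2/(a!\,b!)$. The $\delta_{ab}$ grow at most exponentially, so the series for $w$ converges in $L^2(1/\varphi)$, and hence in $L^1$. Its Fourier transform is $\Lambda_1-\Lambda_0$ times that of $\varphi$. Fourier inversion now gives $\partial_tp_t=w*\Gamma_t$. By the Cauchy--Schwarz inequality, $(w*\Gamma_t)^2\le p_t\cdot\{(w^2/\varphi)*\Gamma_t\}$. Thus $\int(\partial_t\sqrt{p_t})^2\le\frac14\int w^2/\varphi$, and integration over $t$ completes the proof.
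\end{proof}

\begin{proof}[Proof of Theorem \ref{match}]
The odd cumulants of $F_0$ and $F_\mu$ vanish. For even $l\ge2$, the cumulant of order $l$ is $\kappa_l=1+\mathbf1\{l=2\}$ for $F_0$, and $\kappa_l+\mu^{q-l}$ for $F_\mu$. So the cumulants of $P_+$ and $P_-$ of order $(a,b)$ agree unless $a$ and $b$ are both odd. In that case they equal $\pm k_{ab}$, where
\begin{equation}\label{kab}
k_{ab}=\kappa_{a+b}\beta^b+(\mu^q+\kappa_{a+b}\mu^{a+b})\sum_{i=1}^dx_i^ay_i^b.
\end{equation}
The normal component of $P_\sigma$ has covariance at least $\left(\begin{smallmatrix}1&\sigma\beta\\\sigma\beta&1+\beta^2\end{smallmatrix}\right)\succeq I_2/2$. By Lemma \ref{hell},
\begin{equation}\label{sum}
H^2(P_+,P_-)\le\sum_{a,b\text{ odd}}\frac{2^{a+b}k_{ab}^2}{a!\,b!}.
\end{equation}
If $d=0$, then $|k_{ab}|\le2\beta$, which proves the second claim.

Let $f$ be an odd polynomial of degree at most $m$ with $|f|\le1$ on $[-1,1]$. Bernstein's polynomial inequality $|f'(x)|\le m(1-x^2)^{-1/2}$ gives $|f'(0)|\le m$ and $|f(\beta)|\le2m\beta$. By the Hahn--Banach and Carath\'eodory theorems, there are signed measures $D$ and $E$ on $[-1,1]$ such that
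$$\int f\,dD=f'(0),\qquad\int f\,dE=f(\beta)$$
for all odd $f$ of degree at most $m$. Each has at most $m+1$ atoms, and their total masses $|D|$ and $|E|$ are at most $m$ and $2m\beta$. Let $\vartheta=2\mu^q/(\mu^q+2\mu^2)\in(0,1)$. With $\delta_1$ the point mass at $1$, put
$$\nu=-\mu^{-q}\big\{\delta_1\otimes E-(1-\vartheta)\beta\,D\otimes D\big\}.$$
This measure has at most $6m^2$ atoms, and $|\nu|\le3m^2\beta\mu^{-q}$. For odd $a,b\le m$,
$$\int x^ay^b\,d\nu=\begin{cases}-2\beta/(\mu^q+2\mu^2),&a=b=1,\\-\beta^b/\mu^q,&\text{otherwise.}\end{cases}$$

Replace each atom of weight $w$ at $(x,y)$ by $\lfloor|w|\rfloor$ copies of the point $(x,\mathrm{sign}(w)y)$. This gives $d\le3m^2\beta\mu^{-q}\le\mu^{-2}$ points. For odd $a,b$, the sum $\sum_ix_i^ay_i^b$ differs from $\int x^ay^b\,d\nu$ by at most $6m^2$. Hence \eqref{kab} gives
$$|k_{ab}|\le Cm^2\mu^2+d\mu^4\le Cm^2\mu^2\qquad\text{for odd }a,b\le m.$$
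If $a\vee b>m$, then $a+b\ge4$ and $|k_{ab}|\le\beta+2d\mu^q\le7m^2\beta$. By \eqref{sum},
$$H^2(P_+,P_-)\le Cm^4\mu^4+Cm^4\beta^22^m/m!\le C(m^2\mu^2+\beta\me^{-m})^2.\qedhere$$
\end{proof}

\begin{proof}[Proof of Lemma \ref{hide}]
Put $p_l(z)=\prod_{t\le N}\varphi(z_t-f(V_{tl}))$. Given $V$, the second components have densities $M^{-1}\sum_{l=1}^Mp_l$ and $\mE p_1$. The $p_l(z)$ are i.i.d., so the total variation distance is
$$\frac12\int\mE\Big|\frac1M\sum_{l=1}^Mp_l(z)-\mE p_1(z)\Big|\,dz\le\frac1{2\sqrt M}\int\{\mE p_1(z)^2\}^{1/2}dz=\frac{\mathcal J^N}{2\sqrt M},$$
where $\mathcal J=\int_{\mR^2}\{\mE\varphi(z-U)^2\}^{1/2}dz$ and $U=f(V_{11})$. It remains to show that $\mathcal J\le1+C\mu^2$.

By Definition \ref{law}, $|U|_2\le6(\mu Z+\Pi)$, where $Z\ge0$ has $\mE Z^4\le C$ and $\Pi$ is Poisson with mean $2\mu^q$. Hence $\mE|U|_2^2\le C\mu^2$. If $|U|_2>12$, the larger of $\mu Z$ and $\Pi$ exceeds one. Therefore
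$$\mE\big[|U|_2^3\mathbf1\{|U|_2>12\}\big]\le C\,\mE(\mu Z)^4+C\,\mE\big[\Pi^3\mathbf1\{\Pi\ge2\}\big]\le C\mu^4.$$
Split the expectation in $\mathcal J$ according to whether $|U|_2\le12$. Apply the Cauchy--Schwarz inequality in $z$, with weight $\varphi(z)$ for the first part and the integrable weight $(1+|z|_2)^{-3}$ for the second. Since $\int\varphi(z-u)^2/\varphi(z)\,dz=\exp(2|u|_2^2)$, this gives
$$\mathcal J\le\Big(\mE\big[\me^{2|U|_2^2}\mathbf1\{|U|_2\le12\}\big]\Big)^{1/2}+C\Big(\mE\big[|U|_2^3\mathbf1\{|U|_2>12\}\big]\Big)^{1/2}\le1+C\mu^2.\qedhere$$
\end{proof}

\end{document}
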